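\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\theoremstyle{remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\txi}{\tilde{\xi}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}

\begin{document}

\title{The quadratic threshold in moment based submodular ambiguity sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose the means and variances of $N$ nonnegative random variables are known, along with an upper bound on the mean squared difference of each pair. Natarajan, Padmanabhan and Ramachandra showed that a broad class of worst-case expectations over this submodular ambiguity set is given by a polynomial sized semidefinite program. The set remains submodular when the square is replaced by any convex penalty. We ask whether it remains tractable, and answer the question for every nonnegative convex penalty that is positively homogeneous with rational parameters. For degree $p<2$, there is again an exact polynomial sized semidefinite program. For every $p>2$, and for every asymmetric penalty of degree two, it is NP-hard to test whether the ambiguity set is nonempty. In the same cases we prove, without any complexity assumption, that every semidefinite description of the consistent moments has size $2^{\Omega(N^{1/13})}$. An arbitrarily small increase in the exponent, or an arbitrarily small asymmetry, thus destroys the tractability of the quadratic model.
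\end{abstract}

\section{Introduction}\label{sec1}
The inner problem of distributionally robust optimization is to compute a worst-case expected cost:
\begin{equation}\label{inner}
\rho^*:=\sup_{\PP\in\mathcal{P}}\E_{\PP}[g(\tilde{\bm\xi})],
\end{equation}
where the \textit{ambiguity set} $\mathcal{P}$ collects the distributions that agree with what is known about the random vector $\tilde{\bm\xi}$. Natarajan, Padmanabhan and Ramachandra \cite{NPR} introduced \textit{submodular ambiguity sets}, in which this knowledge consists of upper bounds on expectations of submodular functions. One of their examples (Example 3 in \cite{NPR}) combines marginal information with the pairwise bounds:
\begin{equation}\label{pair}
\E_{\PP}[|\txi_i-\txi_j|^p]\le\gamma_{i,j}.
\end{equation}
With finite supports, their linear program handles every exponent $p\ge1$ alike. With continuous supports, their general algorithm is pseudo-polynomial. They obtain an exact polynomial sized formulation in one continuous case: the means and variances are given, the support is $\R^N_+$ (or $\R^N$), and $p=2$ (Theorem 5.2 in \cite{NPR} and the remarks after it).

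Is this formulation the first member of a family, one for each exponent, or does it depend on the square? We settle this for the penalties:
\begin{equation}\label{phi}
\phi(t):=(1+\theta\sgn(t))|t|^p,\qquad p\ge1,\quad \theta\in[0,1],
\end{equation}
where $p$ and $\theta$ are fixed rational numbers. The answer is summarized in Table \ref{tab}, and our contributions are as follows.
\begin{enumerate}[label=(\alph*)]
\item \textit{Tractability below the square:} For $p<2$ we give an exact polynomial sized semidefinite program for the piecewise quadratic costs treated in \cite{NPR}.
\item \textit{NP-hardness beyond the square:} For $p>2$, and for $p=2$ with $\theta>0$, testing nonemptiness of the ambiguity set is NP-hard. So is computing the least expected total penalty from the means and variances alone.
\item \textit{No small semidefinite programs:} In the same cases, every semidefinite description of the consistent moments has size $2^{\Omega(N^{1/13})}$.
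\item \textit{An embedding theorem:} Both negative results follow from one construction. For each of these penalties, every quadratic function on the Boolean cube $\{-1,1\}^n$ is reproduced, to any precision, by a constraint function of the dual moment problem in $O(n^2)$ variables.
\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Penalty & Nonemptiness & Semidefinite size & Source\\
\midrule
$p<2$ & Closed form & Polynomial & Theorem \ref{thm:easy}\\
$p=2$, $\theta=0$ & Closed form & Polynomial & \cite{NPR}\\
$p=2$, $\theta>0$ & NP-hard & $2^{\Omega(N^{1/13})}$ & Theorems \ref{thm:np}, \ref{thm:sdp}\\
$p>2$ & NP-hard & $2^{\Omega(N^{1/13})}$ & Theorems \ref{thm:np}, \ref{thm:sdp}\\
\bottomrule
\end{tabular}
\caption{Given means, variances and upper bounds on $\E[\phi(\txi_i-\txi_j)]$, with support $\R^N_+$.}\label{tab}
\end{table}

Section \ref{sec2} places the results in the literature and Section \ref{sec3} defines the ambiguity set. Section \ref{sec4} treats the tractable penalties, Section \ref{sec5} the intractable ones, and Section \ref{sec6} concludes. Appendix A contains the proofs. Appendix B states the published results on which the lower bounds rely.

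\subsection{Notations}
Vectors and matrices are bold and random quantities carry a tilde. We write $[N]=\{1,\ldots,N\}$, $t^+=\max(t,0)$ and $\bm A\bullet\bm B=\mathrm{trace}(\bm A\bm B)$. The distributions on a set $\Xi$ form the set $\mathcal{P}(\Xi)$, and $\delta_{\bm x}$ is the point mass at $\bm x$. A \textit{semidefinite description of size $r$} of a convex set expresses it as an affine image of an affine section of the cone of $r\times r$ positive semidefinite matrices. Inputs, including tolerances, are rational numbers written in binary. NP-hardness refers to polynomial time Turing reductions. Constants and polynomials may depend on $p$ and $\theta$.

\section{Moment ambiguity sets and continuous submodularity}\label{sec2}
Upper bounds on expectations of convex functions lead to tractable ambiguity sets \cite{DY,WKS}. A prescribed variance falls outside this theory, since it also bounds the expectation of a convex function from below. Prescribing all first and second moments on $\R^N_+$ gives an NP-hard problem \cite{BP}. The model of \cite{NPR} escapes this by fixing the variances and bounding the covariances only from below. Unluturk, Padmanabhan and Natarajan \cite{UPN} extend that model to general piecewise quadratic costs, and prove NP-hardness for Bernoulli variables. In both \cite{BP} and \cite{UPN}, the hard separation problems are not submodular. Ours are.

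Continuous submodular functions on a box can be minimized in pseudo-polynomial time by discretization; see Bach \cite{Bach} and Axelrod, Liu and Sidford \cite{ALS}. The work closest to ours is that of Burer, Natarajan and Willemsen \cite{BNW}, who keep the square and change the support to $[0,1]^N$. They give a semidefinite relaxation that is exact for $N\le3$ and not for $N=4$. Zhang and Wang \cite{ZW} study how such relaxation gaps grow with the dimension. We keep the support and change the penalty, and our lower bound applies to all semidefinite descriptions. We are not aware of an earlier study of how the complexity of this ambiguity set depends on the penalty.

Several ideas in our construction have precedents. A single negative eigenvalue makes quadratic programming over a polyhedron NP-hard \cite{PV}. Lagarias's theorem on simultaneous Diophantine approximation \cite{Lag} shows that lattice structure need not help when integer variables have exponentially large ranges. Our chain of gadgets is a smooth analogue of the counting networks of Zadeh \cite{Zadeh} and of Disser and Skutella \cite{DS} for parametric minimum cost flow. Repeated folding also appears in \cite{BN2}. The device of removing signs by doubling the variables is taken from \cite{HMNT}. The difficulty here is that no linear constraints or kinks are available to couple the variables. We have only one differentiable penalty, which may be as close to the square as $|t|^{2.01}$.

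\section{Modeling dependence with a homogeneous penalty}\label{sec3}
Up to a positive factor and the reflection $t\mapsto-t$, every nonzero, nonnegative convex function on $\R$ that is positively homogeneous of degree $p$ has the form \eqref{phi}. Given data $\bm d=(\bm\mu,\bm\nu,\bm\gamma)$, define:
\begin{equation}\label{Q}
\cQ_\phi(\bm d):=\Big\{\PP\in\mathcal{P}(\R^N_+)\ \Big|\ \E_\PP[\txi_i]=\mu_i,\ \E_\PP[\txi_i^2]=\nu_i,\ \forall i;\ \ \E_\PP[\phi(\txi_i-\txi_j)]\le\gamma_{i,j},\ \forall i\ne j\Big\}.
\end{equation}
Univariate functions and convex functions of a difference are submodular, so this is a submodular ambiguity set. We call $\bm d$ \textit{consistent} if $\cQ_\phi(\bm d)\neq\emptyset$. The consistent data form a convex set, whose closure we denote by $\cM^N_\phi$.

\begin{example}[Covariances]
For $p=2$ and $\theta=0$, the pairwise constraints read $\E[\txi_i\txi_j]\ge(\nu_i+\nu_j-\gamma_{i,j})/2$. This is the cross moment ambiguity set of \cite{NPR}.
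\end{example}
\begin{example}[Other exponents]
For $\theta=0$ we recover \eqref{pair}. The choice $p=1$ bounds mean absolute differences. The choices $p=3$ and $p=4$ restrict more strongly the chance that two demands or activity durations are far apart.
\end{example}
\begin{example}[Directional information]
For $p=2$ and $\theta=1$, the constraints bound the partial moments $\E[((\txi_i-\txi_j)^+)^2]$. An excess of one variable over another is then controlled separately from a shortfall.
\end{example}

The functions whose expectations are bounded from above by the data have the form:
\begin{equation}\label{energy}
F(\bm x)=c+\sum_{i\in[N]}(a_ix_i^2+b_ix_i)+\sum_{i\ne j}w_{i,j}\phi(x_i-x_j),\qquad w_{i,j}\ge0.
\end{equation}
We call such a function an \textit{energy}, and associate with it the affine function:
\[
L_F(\bm d):=c+\sum_{i\in[N]}(a_i\nu_i+b_i\mu_i)+\sum_{i\ne j}w_{i,j}\gamma_{i,j}.
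\]
For $\bm x\in\R^N_+$, let $\bm d(\bm x)\in\cM^N_\phi$ have entries $\mu_i=x_i$, $\nu_i=x_i^2$ and $\gamma_{i,j}=\phi(x_i-x_j)$. Since $L_F(\bm d)\ge\E_\PP[F(\tilde{\bm\xi})]$ for $\PP\in\cQ_\phi(\bm d)$, we have:
\begin{equation}\label{LF}
L_F\ge\inf F\ \text{ on }\cM^N_\phi,\qquad L_F(\bm d(\bm x))=F(\bm x).
\end{equation}

\section{Penalties below the square}\label{sec4}
We use the same costs as Theorem 5.2 in \cite{NPR}:
\begin{equation}\label{cost}
g(\bm\xi)=\max_{k\in[K]}\left(\bm\xi'\bm A_k\bm\xi+\bm b_k'\bm\xi+c_k\right),
\end{equation}
where each $\bm A_k$ is symmetric with nonnegative off-diagonal entries.

\begin{theorem}\label{thm:easy}
Let $1\le p<2$ and let $\bm d$ be an interior point of $\cM^N_\phi$. For the cost \eqref{cost} and $\mathcal{P}=\cQ_\phi(\bm d)$, the bound $\rho^*$ equals:
\begin{equation}\label{prog}
\begin{array}{rll}
\max & \displaystyle\sum_{k\in[K]}\left(\bm A_k\bullet\bm\Lambda_k+\bm b_k'\bm m_k+c_k\lambda_k\right)\\[3ex]
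\textup{s.t.} & \displaystyle\sum_{k\in[K]}\lambda_k=1,\quad\sum_{k\in[K]}\bm m_k=\bm\mu,\quad\sum_{k\in[K]}\diag(\bm\Lambda_k)=\bm\nu,\\[3ex]
& \displaystyle\sum_{k\in[K]}\lambda_k\,\phi\Big(\frac{m_{k,i}-m_{k,j}}{\lambda_k}\Big)\le\gamma_{i,j}, & \forall i\ne j,\\[3ex]
& \bm m_k\ge\bm 0,\quad\begin{pmatrix}\lambda_k&\bm m_k'\\ \bm m_k&\bm\Lambda_k\end{pmatrix}\succeq0, & \forall k\in[K],
\end{array}
\end{equation}
where a penalty term with $\lambda_k=0$ is read as zero.
\end{theorem}
\begin{proof}
Given in Appendix A.
\end{proof}

Three comments are in order.
\begin{enumerate}[label=(\alph*)]
\item For rational $p$, the inequality $x^p\le t\lambda^{p-1}$ in nonnegative variables is second order cone representable \cite{BN1}. Hence \eqref{prog} is a polynomial sized semidefinite program.
\item With $K=1$, the proof shows that $\cM^N_\phi$ is given by $\mu_i\ge0$, $\nu_i\ge\mu_i^2$ and $\gamma_{i,j}\ge\phi(\mu_i-\mu_j)$. For the square, the conditions in \cite{NPR} replace the last inequality by $\gamma_{i,j}\ge(\mu_i-\mu_j)^2+(\sigma_i-\sigma_j)^2$, where $\sigma_i=\sqrt{\nu_i-\mu_i^2}$. In both cases, membership can be checked one pair at a time.
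\item The proof adapts the limiting construction in \cite{NPR}. An atom of probability $\epsilon$ at distance $\epsilon^{-1/2}$ carries a unit of variance, and contributes $O(\epsilon^{1-p/2})$ to each expected penalty. For $p<2$, surplus variance can therefore be disposed of for free.
\end{enumerate}

\section{Penalties beyond the square}\label{sec5}
The penalties covered by neither Theorem \ref{thm:easy} nor \cite{NPR} are those that satisfy:

\smallskip
\noindent\texttt{Assumption (H):} Either $p>2$, or $p=2$ and $\theta>0$.

\subsection{Embedding the Boolean cube}
Call $q$ a \textit{normalized quadratic} if it is a multilinear polynomial of degree at most two with rational coefficients whose absolute values sum to at most one. Write $q_{\min}$ for its minimum over $\{-1,1\}^n$. No sign condition is placed on the coefficients.

\begin{theorem}\label{thm:embed}
Suppose (H) holds. For each $n$ there is an $N=O(n^2)$ with the following property. For every rational $\epsilon\in(0,1)$, there are a number $B$ and points $\bm x^{\bm s}\in[0,B]^N$, $\bm s\in\{-1,1\}^n$, such that every normalized quadratic $q$ in $n$ variables has an energy $F_q$ satisfying:
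\[
F_q(\bm x)\ge q_{\min}-\epsilon,\ \ \forall\bm x\in\R^N,\qquad |F_q(\bm x^{\bm s})-q(\bm s)|\le\epsilon,\ \ \forall\bm s\in\{-1,1\}^n.
\]
At most one coefficient $a_i$ of $F_q$ is negative. The number $B$ and the coefficients of $F_q$ are rational and computable in time polynomial in $n$ and the encoding lengths of $\epsilon$ and $q$.
\end{theorem}
\begin{proof}
Given in Appendix A.
\end{proof}

The dimension $N$ does not depend on $\epsilon$, and the points $\bm x^{\bm s}$ do not depend on $q$. Both facts are used in Section \ref{sec5c}. The next example shows the mechanism of the proof.

\begin{example}[A fold]
Let $p=4$ and $f(u,v)=(v+u)^4+(v-u)^4+u^4-18u^2$. For $v$ near $1$, the minimum over $u$ is attained at the two points $u=\pm\sqrt{3-2v^2}$, and equals $\Gamma(v)=-10v^4+36v^2-27$. The concave term in $u$ has thus produced a free choice of sign. Moreover $\Gamma''(1)=-48<0$, so under magnification $\Gamma$ looks like a concave quadratic in $v$, up to an affine function. This concavity can drive a second fold, and so on, until one concave term has produced $n$ free signs.

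The obstacle is that $\Gamma$ is only approximately quadratic. Its odd Taylor coefficients break the tie in the next fold, by far more than the energy scale of the later folds. In the proof we cancel these coefficients up to order $10n+1$, using convex terms built from the same penalty.
\end{example}

\subsection{NP-hardness}
Consistency is delicate on the boundary of $\cM^N_\phi$. We therefore prove hardness for the version of the problem in which either answer is accepted near the boundary.

\begin{theorem}\label{thm:np}
Suppose (H) holds. The following problems are NP-hard.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Given $\bm d$ and $\epsilon>0$, distinguish the case where all data within distance $\epsilon$ of $\bm d$ are consistent from the case where none are.
\item Given $\mu_i>0$, $\nu_i>\mu_i^2$, weights $w_{i,j}\ge0$ and $\epsilon>0$, compute to within $\epsilon$ the value:
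\begin{equation}\label{marg}
\inf\Big\{\E_\PP\Big[\sum_{i\ne j}w_{i,j}\phi(\txi_i-\txi_j)\Big]\ \Big|\ \PP\in\mathcal{P}(\R^N_+),\ \E_\PP[\txi_i]=\mu_i,\ \E_\PP[\txi_i^2]=\nu_i,\ \forall i\Big\}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Given in Appendix A.
\end{proof}

The theorem and its proof locate the source of the difficulty quite precisely.
\begin{enumerate}[label=(\alph*)]
\item Up to sign, \eqref{marg} is problem \eqref{inner} with one supermodular cost and an ambiguity set that is known to be nonempty. For any fixed marginals the comonotonic coupling is optimal (see Appendix B of \cite{NPR}). The hardness lies entirely in choosing the shapes of the marginals.
\item If all the second moments are only bounded from above, \eqref{Q} becomes a convex ambiguity set. Since at most one $a_i$ is negative in Theorem \ref{thm:embed}, the proof of (i) applies as soon as one second moment is prescribed exactly.
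\item The reduction uses exponentially large numbers and exponentially small tolerances, so the hardness is of the weak kind. The same proof applies to the support $[0,B]^N$ with $B$ in the input. There, the pseudo-polynomial algorithm in Theorem 5.1 of \cite{NPR} minimizes energies, so a reduction of this form must use such numbers unless P $=$ NP.
\end{enumerate}

\subsection{Size of semidefinite descriptions}\label{sec5c}
For the square, \cite{NPR} describes the consistent moments using $O(N^2)$ matrices of size $3\times3$. Nothing comparable exists under (H), even with arbitrary real coefficients and unlimited time to find them.

\begin{theorem}\label{thm:sdp}
Suppose (H) holds. Every semidefinite description of $\cM^N_\phi$ has size $2^{\Omega(N^{1/13})}$.
\end{theorem}
\begin{proof}
Given in Appendix A.
\end{proof}

\section{Conclusion}\label{sec6}
With given means and variances on $\R^N_+$, a homogeneous convex penalty on pairwise differences admits a polynomial sized semidefinite description exactly when its degree is below two or it is a multiple of the square. Unless P $=$ NP, these are also the only penalties for which consistency can be tested in polynomial time. All the sets involved are submodular, so submodularity alone does not explain the quadratic case. We have not treated penalties that are not homogeneous, for which the rescaling in our construction is unavailable. We have also not treated bounded supports with $p<2$, where surplus variance can no longer escape to infinity.

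\appendix
\section*{Appendix}
\subsection*{Appendix A: Proofs}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\noindent\textbf{Proof of Theorem \ref{thm:easy}}

\noindent Denote the optimal value of \eqref{prog} by $\bar\rho$.

\smallskip
\noindent\textit{Step (1): $\rho^*\le\bar\rho$.}
Take $\PP\in\cQ_\phi(\bm d)$. Let $I_k$ be the indicator of the event that $k$ is the first index attaining the maximum in \eqref{cost}. Set $\lambda_k=\E[I_k]$, $\bm m_k=\E[I_k\tilde{\bm\xi}]$ and $\bm\Lambda_k=\E[I_k\tilde{\bm\xi}\tilde{\bm\xi}']$. The objective equals $\E[g(\tilde{\bm\xi})]$. The penalty constraints follow from Jensen's inequality on each event, and the other constraints are immediate.

\smallskip
\noindent\textit{Step (2): $\rho^*\ge\bar\rho$.}
Take a feasible point of \eqref{prog}. Let $\bm z_k=\bm m_k/\lambda_k$ if $\lambda_k>0$. Otherwise $\bm m_k=\bm0$, and we let $\bm z_k=\bm0$. The matrix $\bm S_k=\bm\Lambda_k-\lambda_k\bm z_k\bm z_k'$ is positive semidefinite. Let $\bm v_k$ be the vector of square roots of its diagonal entries. Then $\bm S_k\le\bm v_k\bm v_k'$ entrywise with equality on the diagonal, so $\bm A_k\bullet\bm S_k\le\bm v_k'\bm A_k\bm v_k$. For small $\epsilon>0$, define:
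\[
\PP_\epsilon=\sum_{k\in[K]}\Big((1-K\epsilon)\lambda_k\delta_{\bm z_k}+\epsilon\,\delta_{\bm v_k/\sqrt\epsilon}\Big).
\]
As $\epsilon\downarrow0$, the first and second moments tend to $\bm\mu$ and $\bm\nu$. Since $p<2$, the expected penalty of the pair $(i,j)$ tends to $\sum_k\lambda_k\phi(z_{k,i}-z_{k,j})\le\gamma_{i,j}$. Thus $\PP_\epsilon\in\cQ_\phi(\bm d_\epsilon)$ for some $\bm d_\epsilon\to\bm d$. Using the $k$th piece of $g$ on the $k$th pair of atoms shows that $\liminf\E_{\PP_\epsilon}[g]$ is at least the objective value of the chosen point.

A convex set and its closure have the same interior, so some closed ball around $\bm d$ consists of consistent data. Write $\bm d=(1-t_\epsilon)\bm d_\epsilon+t_\epsilon\bar{\bm d}_\epsilon$ with $\bar{\bm d}_\epsilon$ in this ball and $t_\epsilon\to0$, $t_\epsilon\ge0$. Choose $\bar\PP_\epsilon\in\cQ_\phi(\bar{\bm d}_\epsilon)$. Then $(1-t_\epsilon)\PP_\epsilon+t_\epsilon\bar\PP_\epsilon\in\cQ_\phi(\bm d)$. The second moments of $\bar\PP_\epsilon$ are bounded, and hence so is $\E_{\bar\PP_\epsilon}[g]$. Letting $\epsilon\downarrow0$ completes the proof.\qed

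\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:embed}}

\noindent We first work in a more flexible class of functions. Given variables $u_1,\ldots,u_M$, put $u_{-i}:=-u_i$. A \textit{form} is an expression $\ell=u_i-u_j+c$ with distinct $i,j\in\{\pm1,\ldots,\pm M\}$ and rational $c$. A \textit{network function} is a sum of:
\begin{itemize}[nosep]
\item a rational affine function of $\bm u$;
\item one term $-w_0u_1^2$ with rational $w_0\ge0$;
\item terms $w\phi(\ell)$ and $w\ell^2$, where $\ell$ is a form and $w\ge0$.
\end{itemize}
Its \textit{size} is the number of variables plus the number of terms. The weights $w$ may be irrational, provided they can be approximated to $b$ bits in time polynomial in $b$ and the input length. Terms $w|\ell|^p$ are allowed, because $2|t|^p=\phi(t)+\phi(-t)$. Taking $j=-i$ and using homogeneity, the arguments $\pm u_i+c$ are allowed too. The two lemmas below are proved afterwards.

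\begin{lemma}\label{lem:compile}
Let $p\ge2$. Given a network function $\Phi$ of size $T$ and $\delta>0$, one can compute in polynomial time a rational energy $F$ in $O(T)$ variables with at most one negative $a_i$, a number $B$, and an affine map $\iota$ with the following properties. First, $F\ge\inf\Phi$ everywhere. Second, if $\|\bm u\|_\infty\le1$, then $\iota(\bm u)$ has entries in $[0,B]$ and $|F(\iota(\bm u))-\Phi(\bm u)|\le\delta$. The map $\iota$ and the number $B$ depend only on $\delta$, the list of terms without their weights, and an upper bound on the weights.
\end{lemma}

\begin{lemma}\label{lem:cube}
Suppose (H) holds. Given $n$ and $\delta\in(0,1/2]$, one can compute, in time polynomial in $n$ and the encoding length of $\delta$, a network function $\Psi$ of size $O(n^2)$ and positive rationals $h_1,\ldots,h_n$ such that, with $\zeta_k=u_k/h_k$ for $k\in[n]$:
\begin{enumerate}[label=\textup{(\roman*)},nosep]
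\item $\Psi(\bm u)\ge\delta^{-1}\big((\|\bm\zeta\|_\infty-1)^+\big)^2-\delta$ for all $\bm u$;
\item for each $\bm s\in\{-1,1\}^n$ there is a $\bm u^{\bm s}$ with $\|\bm u^{\bm s}\|_\infty\le1$, $|\Psi(\bm u^{\bm s})|\le\delta$ and $\|\bm\zeta^{\bm s}-\bm s\|_\infty\le\delta$;
\item for each $k\in[n]$, $\Psi$ has a term $wu_k^2$ with $w\ge\max_jh_j^{-2}$.
\end{enumerate}
\end{lemma}

Apply Lemma \ref{lem:cube} with $\delta=\epsilon/5$ and set $\Phi=\Psi+q(\bm\zeta)$. Each quadratic monomial of $q$ can be written as:
\[
q_{j,k}\zeta_j\zeta_k=\frac{|q_{j,k}|}{2h_jh_k}\left((u_j\pm u_k)^2-u_j^2-u_k^2\right).
\]
The negative squares are absorbed by the terms in (iii). So $\Phi$ is a network function of size $O(n^2)$. By listing both signs for every pair, with zero weights where needed, we make the list of terms and the bound on the weights independent of $q$.

Let $\Delta=(\|\bm\zeta\|_\infty-1)^+$. By multilinearity, $q\ge q_{\min}$ on $[-1,1]^n$. Comparing $\bm\zeta$ with its projection on this cube gives $q(\bm\zeta)\ge q_{\min}-2\Delta-\Delta^2$. By (i):
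\[
\Phi\ge q_{\min}-\delta+(\delta^{-1}-1)\Delta^2-2\Delta\ge q_{\min}-3\delta.
\]
By (ii), $|\Phi(\bm u^{\bm s})-q(\bm s)|\le3\delta+\delta^2\le4\delta$. Now apply Lemma \ref{lem:compile} and take $\bm x^{\bm s}=\iota(\bm u^{\bm s})$. The bound $O(n^2)$ on the number of variables does not involve $\epsilon$, and we pad with unused variables to reach a fixed $N$.\qed

\bigskip
\noindent\textbf{Proof of Lemma \ref{lem:compile}}

\noindent Each step replaces terms by expressions that are at least as large everywhere, and nearly equal at the points that represent the cube $\|\bm u\|_\infty\le1$. Weights of nonnegative terms are rounded upward to rationals as they arise. The parameters $L$, $1/\eta$ and $1/\eta'$ below are chosen in this order, large enough to make the total error at most $\delta$. The stated error bounds show that polynomially many bits suffice.

\smallskip
\noindent\textit{Step (1): Removing squares.}
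If $p=2$, use $2\ell^2=\phi(\ell)+\phi(-\ell)$. If $p>2$, let:
\[
\chi(t)=\frac{|1+t|^p+|1-t|^p+2|t|^p-2}{p(p-1)},\qquad \chi''(t)=|1+t|^{p-2}+|1-t|^{p-2}+2|t|^{p-2}.
\]
We have $\chi''\ge2$, by convexity of $|t|^{p-2}$ when $p\ge3$ and by its subadditivity when $p<3$. Also $\chi(0)=\chi'(0)=0$ and $\chi''(t)=2+O(|t|^{\min(1,p-2)})$ near zero. Replace $\ell^2$ by $L^2\chi(\ell/L)\ge\ell^2$. The relative error is $O((|\ell|/L)^{\min(1,p-2)})$. The new expression is a constant plus a nonnegative combination of $|\ell\pm L|^p$ and $|\ell|^p$, which we write in terms of $\phi$.

\smallskip
\noindent\textit{Step (2): Removing signs.}
Introduce independent variables $x_i$ for $i\in\{\pm1,\ldots,\pm M\}$ and substitute $u_i=(x_i-x_{-i})/2$. Replace each penalty term using the convexity inequality:
\[
\phi(u_i-u_j+c)\le\tfrac12\phi(x_i-x_j+c)+\tfrac12\phi(x_{-j}-x_{-i}+c).
\]
We represent $\bm u$ by the point $x_i=u_1+u_i$, where equality holds and $x_{-1}=0$. Replace the concave term using:
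\[
-4u_1^2=-(x_1-x_{-1})^2\le-(1-\eta)x_1^2+\eta^{-1}x_{-1}^2.
\]
At a representing point, the error in this inequality is at most $4\eta$.

\smallskip
\noindent\textit{Step (3): Removing constants from the forms.}
For each term $\phi(x_i-x_j+c)$ introduce a variable $\bar x$, equal to $x_i+c$ at representing points. Convexity, homogeneity and $\phi(t)\le2|t|^p$ give:
\[
\phi(x_i-x_j+c)\le(1-\eta)^{1-p}\phi(\bar x-x_j)+2\eta^{1-p}|z-c|^p,\qquad z:=\bar x-x_i.
\]
It remains to replace $|z-c|^p$. Clarkson's inequality $|\frac{z+c}2|^p+|\frac{z-c}2|^p\le\frac12(|z|^p+|c|^p)$, combined with the tangent bound at $c$ for its first term, yields:
\[
2|z-c|^p\le2^{\lceil p\rceil}\left(|z|^p-|c|^p-p\sgn(c)|c|^{p-1}(z-c)\right).
\]
Rounding the coefficient of $z-c$ on the right by at most $\eta'\le1$ changes that side by at most $\eta'(1+|z-c|^p)$. Raise its constant term to a rational, by an amount between $\eta'$ and $2\eta'$. The result is $2^{\lceil p\rceil}|z|^p$ plus a rational affine function of $z$. It is at least $|z-c|^p$ everywhere, and at most $2\eta'$ at $z=c$.

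We now have an energy in which only $x_1^2$ can have a negative coefficient. Finally, translate all the variables by the same large constant, so that the representing points are nonnegative. This preserves the form \eqref{energy} and the coefficients $a_i$.\qed

\bigskip
\noindent\textbf{Proof of Lemma \ref{lem:cube} for $p=2$ and $\theta>0$}

\noindent Here an exact fold is available. Let $\eta=\theta/2\le1/2$ and:
\[
G(u,v)=\tfrac14\phi(-u-v)+\tfrac14\phi(u-v)+\tfrac12v^2-\left(\tfrac12-\eta^2\right)u^2.
\]
Expanding $\phi(t)=t^2+\theta t|t|$ gives:
\[
G(u,v)=\begin{cases}(v-\eta|u|)^2,&|v|\le|u|,\\ (1-\eta)(v^2-\eta u^2),&v>|u|,\\ (1+\eta)(v^2+\eta u^2),&v<-|u|.\end{cases}
\]
In every case $G(u,v)\ge\frac14(v-\eta|u|)^2$, and $G(u,\eta|u|)=0$. Let $\tau=\delta/2$, set $u_{n+1}=0$ and define:
\[
\Psi(\bm u)=\frac{4}{\delta\eta^2(\eta\tau)^{2n}}\sum_{k=1}^nG\big(u_k,\,u_{k+1}+\eta(\eta\tau)^k\big),\qquad h_k=\frac{(\eta\tau)^k}{1-\tau}.
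\]
Apart from the penalty terms and an affine function, the sum equals $-\frac12u_1^2+\eta^2\sum_ku_k^2$. Thus $\Psi$ is a network function and (iii) holds.

Put $y_k=u_k/(\eta\tau)^k$ and $r_k=|y_k|-1-\tau y_{k+1}$. The bound on $G$ gives $\Psi\ge\delta^{-1}\sum_kr_k^2$. Also $\|\bm\zeta\|_\infty=(1-\tau)\|\bm y\|_\infty\le1+\max_k|r_k|$, which proves (i). For (ii), set $y_k=s_k(1+\tau y_{k+1})$ for $k=n,\ldots,1$. Then $\Psi=0$, $s_k\zeta_k\in[1-2\tau,1]$ and $\|\bm u\|_\infty\le1$.\qed

\bigskip
\noindent\textbf{Proof of Lemma \ref{lem:cube} for $p>2$}

\noindent Let $m=10n+1$, let $\sigma>0$ be a small rational and put $\tau=\sigma^2$. We write $O^*(x)$ for a quantity of absolute value at most $2^{\poly(n)}x$, where the polynomial depends only on $p$. The phrase ``for small $\sigma$'' means for all $\sigma\le2^{-\poly(n)}$.

\smallskip
\noindent\textit{Step (1): The fold.}
Let $\omega=2/(p-2)$ and define:
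\[
H(u,v)=|v+u|^p+|v-u|^p+\omega|u|^p,\qquad f(u,v)=H(u,v)-\kappa u^2.
\]
The function $f$ is twice continuously differentiable and even in $u$. It is bounded below, since $H\ge|u|^p$. We claim that there are a rational $\kappa>0$ and a number $a>1$ such that the global minimizers of $f(\cdot,1)$ are exactly $\pm a$, and:
\begin{equation}\label{saddle}
f_{uu}>0\quad\text{and}\quad f_{uu}f_{vv}-f_{uv}^2<0\quad\text{at }(a,1).
\end{equation}
Let $\kappa_0=p(2^{p-1}+\omega)/2$ and $D(u)=H_u(u,1)-2\kappa_0u$ for $u\ge0$. Then $D(0)=D(1)=0$ and:
\[
D'(u)=p(p-1)\left((1+u)^{p-2}+|1-u|^{p-2}+\omega u^{p-2}\right)-2\kappa_0.
\]
In particular $D'(1)=p((p-3)2^{p-2}+2)>0$. On $[0,1]$, $D'$ is nondecreasing if $p\ge3$ and concave if $p<3$. In both cases, the part of $[0,1]$ where $D'>0$ is an interval containing $1$. Hence $D\le0$ on $[0,1]$. On $[1,\infty)$, $D'$ is positive, increasing and unbounded.

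It follows that for $\kappa>\kappa_0$, the function $f_u(u,1)=D(u)-2(\kappa-\kappa_0)u$ is negative on $(0,1]$, is convex on $[1,\infty)$ and tends to infinity. It has a unique positive zero $a>1$, and $a\to1$ as $\kappa\downarrow\kappa_0$. At $(u,v,\kappa)=(1,1,\kappa_0)$ we have:
\[
f_{vv}=f_{uv}=A:=p(p-1)2^{p-2},\qquad f_{uu}=D'(1)=A-p(2^{p-1}-2)\in(0,A).
\]
So \eqref{saddle} holds for rational $\kappa$ slightly above $\kappa_0$. Fix such a $\kappa$ and put $\bar\kappa=\kappa+1$.

\smallskip
\noindent\textit{Step (2): The fold survives even perturbations.}
We claim that there are constants $r,c_0\in(0,1)$ and $K_0\ge1$, depending only on $p$, with the following property. Let $R\ge a+2$, and let $e$ be an even real polynomial with $\|e\|:=\sum_i|e_i|R^i\le c_0$. Then there is a holomorphic function $U$ on the disc $|v-1|\le r$, real and positive for real $v$, such that $\Gamma(v):=f(U(v),v)+e(U(v))$ is holomorphic there and:
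\begin{gather}
|U(v)-a|\le K_0(|v-1|+\|e\|),\qquad|\Gamma(v)|\le K_0,\qquad\Gamma''(1)\le-4c_0,\label{stab1}\\
f(u,v)+e(u)\ge\Gamma(v)+c_0(|u|-U(v))^2\quad\text{for real }|u|\le R,\ |v-1|\le r.\label{stab2}
\end{gather}

Since $a>1$, near $(a,1)$ we have $f=(u+v)^p+(u-v)^p+\omega u^p-\kappa u^2$, which extends holomorphically. Let $A_0=f_{uu}(a,1)$. Choose $r_1\in(0,1)$ so that this extension exists and $|f_{uu}-A_0|\le A_0/4$ for complex $|u-a|,|v-1|\le r_1$. Cauchy's estimates give $|e'|,|e''|\le2\|e\|$ for $|u-a|\le r_1$. For small $r$ and $c_0$, the map:
\[
u\mapsto u-\big(f_u(u,v)+e'(u)\big)/A_0
\]
has derivative at most $1/2$ in modulus on this disc, and moves $a$ by $O(|v-1|+\|e\|)\le r_1/2$. It is therefore a contraction of the disc. Its fixed point $U(v)$ is holomorphic in $v$ and satisfies the first two bounds in \eqref{stab1}. The third follows from \eqref{saddle} and continuity, because $\Gamma''=f_{vv}-f_{uv}^2/(f_{uu}+e'')$.

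By evenness it suffices to prove \eqref{stab2} for $u\ge0$. If $|u-a|\le r_1$, it follows from $f_{uu}+e''\ge A_0/2$. For the other $u\ge0$, Step (1), continuity and superquadratic growth give a constant $c_1>0$ such that $f(u,v)\ge f(a,1)+c_1(1+u^2)$ for all $v$ near $1$. Shrink $r$ and $c_0$ so that $\|e\|+|\Gamma(v)-f(a,1)|\le c_1/2$ and $c_0\le c_1/(2(a+1)^2)$. As $(u-U(v))^2\le(a+1)^2(1+u^2)$, this proves \eqref{stab2}. None of these choices involves $R$.

We now fix the remaining constants, in this order:
\[
K_1=\frac{\bar\kappa K_0}{c_0r},\qquad K_2=\frac{4|\inf f|+4+6K_0}{r^2},\qquad K_3=\frac{\bar\kappa(K_2+1)}{c_0},\qquad K_4=K_0+1+\frac{K_0^2}{r^2},
\]
and an integer $R\ge a+2$ such that:
\begin{equation}\label{R}
|y|^p\ge(K_3+3)y^2+K_4\quad\text{for }|y|\ge R.
\end{equation}
Call a rational polynomial $P(y)=\sum_{i=3}^m\pi_iy^i$ \textit{admissible} if $|\pi_i|\le K_1^i\tau^{i-2}$ for all $i$.

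\smallskip
\noindent\textit{Step (3): Cancelling odd coefficients.}
For integer $p$, translates of $|y|^p$ have too few nonzero Taylor coefficients for our purpose, so we use an auxiliary function. Let $\alpha=1/(p-1)\in(0,1)$ and $\eta=\alpha(1-\alpha)/(16m^22^m)$. Define the convex function:
\begin{equation}\label{psi}
\psi(y)=\min_{z\in\R}\left\{\frac{|z|^p}{p}+\frac{(1+y-\eta z)^2}{2\eta}\right\}.
\end{equation}
We claim that for small $\sigma$ and admissible $P$, there are an even polynomial $e$ and a function:
\[
C(y)=b_0+b_1y+\sum_{j=1}^{5n}w_j\psi(t_jy),\qquad w_j\ge0,\quad t_j=\pm j\sigma,
\]
all with rational coefficients, such that:
\begin{equation}\label{sym}
\|e\|=O^*(\sigma),\qquad P(y)+C(y)=e(y)+O^*(\sigma^m)\quad\text{for }|y|\le R.
\end{equation}

For $y>-1$, the minimizer in \eqref{psi} is the positive solution of $z=(1+y-\eta z)^\alpha$, and $\psi'(y)=(1+y)/\eta-z(y)$. For complex $|y|\le1/2$, the right side of this equation maps the disc $|z|\le2$ into itself with Lipschitz constant at most $4\eta\le1/2$. So $z(y)=\sum_lz_ly^l$ is holomorphic for $|y|\le1/2$, with $|z(y)|\le2$ and $|z(y)-(1+y)^\alpha|\le8\eta$. Cauchy's estimates give $|z_l|\le2^{l+1}$ and $|z_l-\binom\alpha l|\le8\eta2^l$. For $l\ge2$ we have $|\binom\alpha l|\ge\alpha(1-\alpha)/l^2$. The Taylor coefficients of $\psi$ are $\psi_i=-z_{i-1}/i$ for $i\ge3$, and therefore:
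\[
|\psi_i|\ge\frac{\alpha(1-\alpha)}{2m^3}\quad(3\le i\le m),\qquad|\psi_i|\le\frac{2^i}{\eta}\quad(i\ge2).
\]
Consider the $5n$ linear equations:
\[
\sum_{j=1}^{5n}\bar w_j\,j^i=-\frac{\pi_i}{\psi_i\sigma^i},\qquad i=3,5,\ldots,m.
\]
The matrix is an integer Vandermonde matrix in the nodes $j^2$, with columns scaled by $j^3$. By Cramer's rule its inverse has entries $O^*(1)$. The right side is $O^*(\sigma^{i-4})$ with $i\ge3$, so $\bar w_j=O^*(1/\sigma)$. Let $w_j=|\bar w_j|$, and give $t_j$ the sign of $\bar w_j$ (positive if $\bar w_j=0$).

In $\sum_jw_j\psi(t_jy)$, the coefficient of $y^i$ is then $-\pi_i$ for odd $3\le i\le m$. For every $i\ge2$ it is $O^*(1/\sigma)(m\sigma)^i$, uniformly in $i$. If $mR\sigma\le1/2$, the terms of degree $2$ to $m$ have norm $O^*(\sigma)$, and those of higher degree sum to $O^*(\sigma^m)$ on $[-R,R]$. Choose $b_0,b_1$ to cancel the affine part, and let $e$ be the part of $P+C$ of degree at most $m$. Since $\|P\|=O^*(\sigma^2)$, we obtain \eqref{sym}. Rounding first the $\bar w_j$, and then $b_0$, $b_1$ and the even coefficients of $e$, to polynomially many bits preserves \eqref{sym}.

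For small $\sigma$, \eqref{sym} gives $|C|\le1$ on $[-R,R]$. Since $C$ is convex:
\begin{equation}\label{Cout}
C(y)\ge-1-2|y|/R\ge-3y^2\quad\text{for }|y|>R.
\end{equation}

\smallskip
\noindent\textit{Step (4): One link of the chain.}
Start with $P_1=0$. Given an admissible $P_k$, take $C_k,e_k$ from Step (3), and then $U_k,\Gamma_k$ from Step (2). Let $g_0,\ldots,g_m$ be the Taylor coefficients of $\Gamma_k$ at $1$, rounded toward zero with error at most $\sigma^m$. (We suppress their dependence on $k$.) By \eqref{stab1}, $|g_i|\le K_0r^{-i}$, and $g_2\le-c_0$ for small $\sigma$. Define:
\[
\beta_k=-\frac{g_2\tau^2}{\bar\kappa},\qquad P_{k+1}(y)=\frac1{\beta_k}\sum_{i=3}^mg_i\tau^iy^i.
\]
Then $\tau^3\le\beta_k\le1$ for small $\sigma$, and $P_{k+1}$ is admissible by the choice of $K_1$. The admissibility bounds are the same at every level, so the factors hidden in $O^*$ do not accumulate with $k$. Set:
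\begin{align*}
V_k(y)&=\begin{cases}-\bar\kappa y^2+P_k(y),&|y|\le R,\\ -K_3y^2,&|y|>R,\end{cases}\\
E_k(y,\bar y)&=y^2+C_k(y)+H(y,1+\tau\bar y)-g_0-g_1\tau\bar y,\\
G_k(y,\bar y)&=V_k(y)+E_k(y,\bar y)-\beta_kV_{k+1}(\bar y).
\end{align*}
Only $E_k$ will be part of $\Psi$. The functions $V_k$ serve the analysis and will cancel in a telescoping sum.

By \eqref{stab1} and \eqref{sym}, $U_k(1+\tau\bar y)=a+O^*(\sigma)$ for $|\bar y|\le R$. Choose a rational $\hat a=a+O^*(\sigma)$ that is at least $a$ and at least all these values, for all $k\in[n]$. We claim that for small $\sigma$:
\begin{align}
G_k(y,\bar y)&\ge\tau^2\big((|y|-\hat a)^+\big)^2-O^*(\sigma^m)&&\text{for all }y,\bar y\in\R,\label{low}\\
G_k(\pm U_k(1+\tau\bar y),\bar y)&=O^*(\sigma^m)&&\text{for }|\bar y|\le R.\label{tight}
\end{align}
Write $t=\tau\bar y$ and $W=g_0+g_1t+\beta_kV_{k+1}(\bar y)$. If $|\bar y|\le R$, then $|t|\le r/2$ for small $\sigma$, and $W=\sum_{i\le m}g_it^i$. If $|\bar y|>R$, we use the choice of $K_3$. This gives:
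\begin{equation}\label{W}
W=\Gamma_k(1+t)+O^*(\sigma^m)\ \text{ if }|\bar y|\le R,\qquad W\le g_0+g_1t-(K_2+1)t^2\ \text{ if }|\bar y|>R.
\end{equation}
For $|y|\le R$, \eqref{sym} gives:
\begin{equation}\label{Gin}
G_k(y,\bar y)=f(y,1+t)+e_k(y)-W+O^*(\sigma^m).
\end{equation}

\noindent\textit{Case (4a): $|y|\le R$ and $|\bar y|\le R$.} Equations \eqref{W} and \eqref{Gin} give \eqref{tight}, since $f+e_k$ is even in $y$. Together with \eqref{stab2}, they give \eqref{low} once $\tau^2\le c_0$.

\smallskip
\noindent\textit{Case (4b): $|y|\le R<|\bar y|$.} We have:
\[
f(y,1+t)+e_k(y)-g_0-g_1t\ge-K_2t^2-2\sigma^m.
\]
For $|t|\le r/2$, this follows from \eqref{stab2}, because the Taylor terms of $\Gamma_k$ of degree at least two sum to at most $2K_0t^2/r^2$ in absolute value. For $|t|>r/2$, the left side is at least $-|\inf f|-1-K_0-K_0|t|/r\ge-K_2t^2$. Now \eqref{W} and \eqref{Gin} give $G_k\ge t^2-O^*(\sigma^m)$, and $t^2\ge\tau^2y^2$.

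\smallskip
\noindent\textit{Case (4c): $|y|>R$.} In both parts of \eqref{W} we have $W\le K_4$. By \eqref{Cout}, $H\ge|y|^p$ and \eqref{R}:
\[
G_k\ge|y|^p-(K_3+2)y^2-K_4\ge y^2.
\]
This proves \eqref{low} and \eqref{tight}.

\smallskip
\noindent\textit{Step (5): The whole chain.}
Let $\lambda_1=1$ and $\lambda_{k+1}=\lambda_k\beta_k$, so that $\tau^{3(n-1)}\le\lambda_k\le1$ for $k\in[n]$. With $y_{n+1}=0$, define:
\[
S(\bm y)=-\bar\kappa y_1^2+\sum_{k=1}^n\lambda_kE_k(y_k,y_{k+1}).
\]
We have $V_{n+1}(0)=0$, and $-\bar\kappa y_1^2\ge V_1(y_1)$ with equality for $|y_1|\le R$. Telescoping gives $S\ge\sum_k\lambda_kG_k(y_k,y_{k+1})$, again with equality for $|y_1|\le R$. Since $\tau^{-5n}\sigma^m=\sigma$, \eqref{low} yields:
\begin{equation}\label{Slow}
\tau^{-5n}S(\bm y)\ge\tau^{-2n}\sum_{k=1}^n\big((|y_k|-\hat a)^+\big)^2-O^*(\sigma).
\end{equation}
Given $\bm s$, set $y^{\bm s}_k=s_kU_k(1+\tau y^{\bm s}_{k+1})$ for $k=n,\ldots,1$. Inductively $y^{\bm s}_k=s_ka+O^*(\sigma)\in[-R,R]$, so \eqref{tight} yields:
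\begin{equation}\label{Stight}
\tau^{-5n}S(\bm y^{\bm s})=O^*(\sigma).
\end{equation}

It remains to turn $\tau^{-5n}S$ into a network function. Substitute $y_k=\tau^{-k}u_k$. The arguments $1+\tau y_{k+1}\pm y_k$ in $H$ become $\tau^{-k}(u_{k+1}\pm u_k+\tau^k)$, with $u_{n+1}$ read as zero, and homogeneity moves the factor into the weight. Replace each of the $5n^2$ terms $\psi(t_jy_k)$ by the expression minimized in \eqref{psi}, with its own variable $z$. Substitute $z=t_j\tau^{-k}\bar u/\eta$, where $\bar u$ is a new variable. The expression becomes a nonnegative combination of $|\bar u|^p$ and $(u_k-\bar u+\tau^k/t_j)^2$.

The result is a network function $\Psi$ of size $O(n^2)$, whose minimum over the new variables is $\tau^{-5n}S(\bm y)$. Let $\bm u^{\bm s}$ correspond to $\bm y^{\bm s}$, with the new variables at their minimizers. There $|z|\le2$, so $\|\bm u^{\bm s}\|_\infty\le1$ for small $\sigma$. Put $h_k=\hat a\tau^k$, so that $\zeta_k=y_k/\hat a$, and recall that $\hat a\ge1$. For a suitable $\sigma=\delta2^{-\poly(n)}$, \eqref{Slow} gives (i) and \eqref{Stight} gives (ii). The term $y^2$ in $E_k$ gives $u_k^2$ a weight of at least $\tau^{-2n}\ge\max_jh_j^{-2}$, which is (iii).

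\smallskip
\noindent\textit{Step (6): Running time.}
The contractions in Steps (2) and (3) evaluate $\Gamma_k$ and $\psi$ at real points of their discs to $b$ bits, in time polynomial in $b$, $n$ and the encoding length of $\sigma$. By Cauchy's estimates, a divided difference of order $i\le m$ with a small step $h$ approximates the $i$th Taylor coefficient within $O^*(h)$. So all the required coefficients can be computed to $b$ bits in polynomial time. The other operations are rational powers and linear algebra. Each of the $n$ levels is rounded to the same precision and is built from the rounded data of the previous level. The construction therefore runs in polynomial time.\qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:np}}

\noindent We reduce from the maximum cut problem. For a graph on $[n]$ with edge set $E\ne\emptyset$, let $q(\bm s)=|E|^{-1}\sum_{\{j,k\}\in E}s_js_k$. The maximum cut has $|E|(1-q_{\min})/2$ edges, so it suffices to find $q_{\min}$ within $1/(2|E|)$. Let $F$ be the energy given by Theorem \ref{thm:embed} with $\epsilon_0=1/(4|E|)$.

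\smallskip
\noindent\textit{Part (i).}
Let $\bm d_0$ have entries $\mu_i=2$, $\nu_i=12$ and $\gamma_{i,j}=2\cdot13^{\lceil p\rceil}+1$. All data within distance one of $\bm d_0$ are consistent: let $\txi_i$ equal $\nu_i/\mu_i\le13$ with probability $\mu_i^2/\nu_i$, and zero otherwise. Let $\mathcal{B}$ be a ball around $\bm d_0$ that contains $\bm d(\bm x)$ for all $\bm x\in[0,B]^N$, with a radius $R_0\ge1$ of polynomial encoding length. By \eqref{LF} and Theorem \ref{thm:embed}, the minimum of $L_F$ over $\mathcal{K}=\cM^N_\phi\cap\mathcal{B}$ is within $\epsilon_0$ of $q_{\min}$.

An algorithm for (i), run with half the requested tolerance, solves the weak membership problem for $\cM^N_\phi$. This gives weak membership for $\mathcal{K}$ as well. Indeed, points outside $\mathcal{B}$ can be rejected, and a rejection for $\cM^N_\phi$ is valid for $\mathcal{K}$. If $\bm d\in\mathcal{B}$ is within $\epsilon$ of $\cM^N_\phi$, then $(\bm d+\epsilon\bm d_0)/(1+\epsilon)\in\mathcal{K}$ by convexity, so $\bm d$ is within $\epsilon R_0$ of $\mathcal{K}$. By (B1) in Appendix B, we can then compute the minimum of $L_F$ over $\mathcal{K}$ within $\epsilon_0$ in polynomial time.

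\smallskip
\noindent\textit{Part (ii).}
Use the weights $w_{i,j}$ of $F$, and denote the value \eqref{marg} by $\varphi(\bm\mu,\bm\nu)$. It is finite and convex, hence continuous, on the open convex set $\mathcal{D}=\{\mu_i>0,\ \nu_i>\mu_i^2,\ \forall i\}$. Let $\mathcal{E}$ be the closure of the set of $(\bm\mu,\bm\nu,t)$ for which some distribution on $\R^N_+$ has these moments and expected total penalty at most $t$. Over $\mathcal{D}$, the set $\mathcal{E}$ is the epigraph of $\varphi$, and it has no interior points elsewhere. An algorithm for (ii) thus solves weak membership for $\mathcal{E}$: reject if $(\bm\mu,\bm\nu)\notin\mathcal{D}$, and otherwise compare $t$ with an approximation of $\varphi(\bm\mu,\bm\nu)$.

The set $\mathcal{E}$ contains the unit ball around $\mu_i=2$, $\nu_i=12$, $t=1+2\cdot13^{\lceil p\rceil}\sum w_{i,j}$. The function $c+\sum_i(a_i\nu_i+b_i\mu_i)+t$ is at least $\inf F$ on $\mathcal{E}$, and equals $F(\bm x^{\bm s})$ at the point given by $\delta_{\bm x^{\bm s}}$. We conclude as in part (i).\qed

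\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:sdp}}

\noindent Suppose $\cM^N_\phi$ has a semidefinite description of size $r$. Choose $n=\Omega(\sqrt N)$ so that Theorem \ref{thm:embed} needs at most $N$ variables, and pad with unused ones. After the substitution $\bm s=2\bm z-\bm 1$ and a positive scaling, each facet inequality of the correlation polytope becomes a normalized quadratic $q$ with $q_{\min}=0$. The matrix $(q(\bm s))_{q,\bm s}$ is a slack matrix of that polytope.

Fix $\epsilon$. By \eqref{LF}, each affine function $L_{F_q}+\epsilon$ is nonnegative on $\cM^N_\phi$. The points $\bm d(\bm x^{\bm s})$ belong to $\cM^N_\phi$ and do not depend on $q$. By (B2), the matrix $(F_q(\bm x^{\bm s})+\epsilon)_{q,\bm s}$ has positive semidefinite rank at most $r+1$. Its entries are within $2\epsilon$ of those of the slack matrix. Since $N$ does not depend on $\epsilon$, we may let $\epsilon\downarrow0$. Then (B3) and (B4) give $r+1\ge2^{\Omega(n^{2/13})}=2^{\Omega(N^{1/13})}$.\qed

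\subsection*{Appendix B: Review of membership oracles and semidefinite rank}
The \textit{weak membership problem} for a closed convex set $\mathcal{K}$ takes a rational point $\bm y$ and a rational $\epsilon>0$. One must either assert that $\bm y$ is within distance $\epsilon$ of $\mathcal{K}$, or reject $\bm y$ by asserting that the ball of radius $\epsilon$ around it is not contained in $\mathcal{K}$. The \textit{positive semidefinite rank} of a nonnegative matrix $(M_{i,j})$ is the least $r$ for which $M_{i,j}=\bm A_i\bullet\bm B_j$ with $r\times r$ positive semidefinite matrices $\bm A_i,\bm B_j$. We use the following results.
\begin{enumerate}[label=(B\arabic*)]
\item Let a compact convex set be given by a weak membership oracle, together with a rational ball that it contains and a rational ball that contains it. Then the minimum of a rational linear function over the set can be approximated within $\epsilon$ in oracle polynomial time. This is the Yudin--Nemirovskii theorem; see Theorem 4.3.2 and its corollaries in \cite{GLS}.
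\item Let a convex set have a semidefinite description of size $r$. Take finitely many affine functions $L_i$ that are nonnegative on the set, and finitely many points $\bm d_j$ in it. Then $(L_i(\bm d_j))$ has positive semidefinite rank at most $r+1$; see \cite{GPT}. Boundedness is not needed. After restricting to the smallest face of the cone that contains the affine section, Slater's condition holds. Duality then expresses each $L_i$ on the section as $\bm A_i\bullet\bm X+c_i$ with $\bm A_i\succeq0$ and $c_i\ge0$.
\item A limit of matrices of positive semidefinite rank at most $r$ has positive semidefinite rank at most $r$ \cite{FGPRT}.
\item The slack matrix of the correlation polytope $\mathrm{conv}\{\bm z\bm z'\mid\bm z\in\{0,1\}^n\}$, which lists the slack of each facet inequality at each vertex, has positive semidefinite rank $2^{\Omega(n^{2/13})}$ \cite{LRS}.
\end{enumerate}

\end{document}
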